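\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{\LARGE\bf A short proof of the rank condition for single module
identifiability in fully measured linear dynamic networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weerts, Van den Hof and Dankers characterized the identifiability of one
module in a linear dynamic network by a rank condition. Their theorem
concerns networks in which all nodes are measured and the unknown transfer
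functions are parameterized independently, with no bound on their order.
We give a short, self-contained proof. When the rank condition fails, one
elementary row operation on the network equations produces a second model
with the same response. A single scalar inequality ensures that this model
meets all requirements on stability and on the noise filter. The known
path-based test for generic identifiability is also derived, under a
no-cancellation assumption on the fixed transfer functions.
\end{abstract}

\section{Introduction}
A linear dynamic network describes a large system as a collection of
signals linked by transfer functions, called modules \cite{VdH13}. Often
only one module is of interest. Before estimating it, one needs to know
whether two candidate models that explain the data equally well can
disagree on that module.

For a complete network this question was studied in \cite{GW08,WVD18}, and
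conditions in terms of paths were given in \cite{BGHP17}. For one module in
a fully measured network, Weerts, Van den Hof and Dankers
\cite[Theorem~2]{source} found the answer: the module is identifiable
exactly when its row in a certain transfer matrix is not a combination of
the other rows.

The delicate half of this theorem is necessity. A dependence between rows
gives a second solution of the network equations, but that solution must
also be a \emph{model}. Its modules and its closed loop must be stable, and
its noise filter must be monic, stable and stably left invertible. This is
not verified in \cite{source}. The short kernel arguments of
\cite{HGB19,vWTC18} concern a dual problem and do not address these
constraints.

In this paper the theorem is proved, constraints included, from the
observation that the network equations and their solution have the same row
space. One basis of this space gives the rank condition. The other gives a
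row operation that constructs the second model. Transforming equations by
premultiplication is classical in econometrics \cite{KRL50,Fisher66} and
has been used for networks in \cite{WLEV20}. The simplification here comes
from choosing an elementary transformation that is stable and has a stable
inverse, so that the second model inherits all required properties at once.

Section~\ref{sec:prelim} contains the definitions, and
Section~\ref{sec:main} the theorem. Section~\ref{sec:paths} treats the
path-based test, and Section~\ref{sec:disc} compares the argument with
earlier ones. The entire proof of the theorem is in Appendix~A and relies
on no cited result.

\section{Preliminaries}\label{sec:prelim}
\subsection{Network setup}
We use the setting of \cite{source}. The $L$ measured node signals $w$
satisfy
\begin{equation}\label{eq:net}
  w=Gw+He+Rr,
\end{equation}
where $r$ consists of $K$ known excitations and $e$ is a white noise of
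dimension $p\le L$ with covariance $\Lambda$. The components of $e$ and $r$
are the \emph{external signals}. All ranks and linear combinations are
taken over the field $\R(z)$ of rational functions. We call a transfer
matrix \emph{stable} if it is proper and has no poles in $|z|\ge1$. Sums
and products of stable matrices are stable.

\begin{definition}[network model]\label{def:model}
The tuple $M=(G,R,H,\Lambda)$ is a network model if
\begin{itemize}
\item $G$ has zero diagonal, and $G$ and $(I-G)^{-1}$ are stable;
\item $H$ is stable and has a stable left inverse $H^\dagger$;
\item $R$ is proper and $\Lambda>0$;
\item $[\,I_p\ \ 0\,]H(\infty)=I_p$ (monicity), and the principal minors
of $I-G(\infty)$ are nonzero (well-posedness). \hfill$\Box$
\end{itemize}
\end{definition}

Put $U=[\,H\ \ R\,]$. The transfer from the external signals to the nodes
is $T=(I-G)^{-1}U$.

In a set $\M$ of network models, each entry of $[\,G\ \ U\,]$ is declared
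either \emph{fixed} or \emph{parameterized}. A fixed entry is the same in
all models, and need not be zero. The diagonal of $G$ is fixed.

\begin{assumption}[free parameterization]\label{as:free}
If $M\in\M$, then $\M$ contains every network model that has the same fixed
entries, the same feedthrough $[\,G(\infty)\ \ U(\infty)\,]$ and the same
$\Lambda$ as $M$. \hfill$\Box$
\end{assumption}

\begin{remark}
In \cite{source} the parameterized entries range independently over all
proper rational functions, subject to Definition~\ref{def:model} and to one
of two side conditions. Either the modules are strictly proper, or
$\Lambda$ is diagonal and there are no algebraic loops. Both conditions
involve only $G(\infty)$ and $\Lambda$, so these model sets satisfy
Assumption~\ref{as:free}.
\end{remark}

\subsection{Identifiability}
The side conditions serve in \cite{WVD18,source} to recover $T$ from the
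second-order statistics of $w$ and $r$. Identifiability of a module is then
defined in terms of $T$.

\begin{definition}[{\cite[Definition~5]{source}}]\label{def:id}
Module $G_{ji}$ is \emph{globally network identifiable at} $M\in\M$ if
every $M'\in\M$ with $T'=T$ has $G'_{ji}=G_{ji}$. It is \emph{globally
network identifiable} if this is true at every $M\in\M$. \hfill$\Box$
\end{definition}

We abbreviate this to \emph{identifiable}. Let $\Y_j$ be the set of nodes
whose module into $w_j$ is parameterized. Let $\U_j$ be the set of external
signals whose entry in row $j$ of $U$ is fixed. The submatrix of $T$ with
rows $\Y_j$ and columns $\U_j$ is denoted by $\check T_j$. Deleting the row
of $w_i$ from it leaves $\check T_{j,-i}$. An empty matrix has rank zero.

\section{Single-module identifiability}\label{sec:main}
An example shows why a second solution of the equations need not be a
second model.

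\begin{example}\label{ex:one}
Let $G_{12}$, $G_{13}$ and $H_{11}$ be the parameterized entries in
\begin{gather*}
 w_1=G_{12}w_2+G_{13}w_3+H_{11}e_1,\\
 w_2=z^{-1}w_1,\qquad w_3=r_1 .
\end{gather*}
For every real $c$, the choice
\begin{equation}\label{eq:family}
 G_{12}=-cz^{-1},\quad G_{13}=0,\quad H_{11}=1+cz^{-2}
\end{equation}
gives the same response $w=(e_1,\,z^{-1}e_1,\,r_1)$. If $|c|\ge1$, however,
$(I-G)^{-1}$ is unstable and $H$ has no stable left inverse. \hfill$\Box$
\end{example}

Both failures come from the same scalar factor $1+cz^{-2}$. The proof of
the following theorem shows that, in any network, one such factor is all
that has to be controlled.

\begin{theorem}[{\cite[Theorem~2]{source}}]\label{thm:main}
Let $\M$ satisfy Assumption~\ref{as:free}, and let $G_{ji}$ be a
parameterized module.
\begin{enumerate}
\item $G_{ji}$ is globally network identifiable at $M\in\M$ if and only if,
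at $M$,
\begin{equation}\label{eq:rank}
 \rank\check T_j>\rank\check T_{j,-i}.
\end{equation}
\item $G_{ji}$ is globally network identifiable if and only if
\eqref{eq:rank} holds at every $M\in\M$. \hfill$\Box$
\end{enumerate}
\end{theorem}

See Appendix~A for the proof. It uses the coefficient matrix
\begin{equation}\label{eq:N}
 N:=[\,I-G\ \ \ U\,]=(I-G)\,[\,I\ \ \ T\,],
\end{equation}
whose columns are labelled by the nodes and the external signals. Let
$\F_j$ be the set of columns in which row $j$ of $N$ is fixed. It consists
of $\U_j$ and the nodes outside $\Y_j$. The proof also yields a test that
needs no matrix inversion, in the form familiar from simultaneous equation
models \cite{KRL50,Fisher66}.

\begin{corollary}\label{cor:cols}
Under the hypotheses of Theorem~\ref{thm:main}, $G_{ji}$ is identifiable at
$M$ if and only if column $i$ of $N$ is a linear combination of the columns
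in $\F_j$. \hfill$\Box$
\end{corollary}

\begin{example}[Example~\ref{ex:one} continued]\label{ex:two}
With columns ordered as $w_1,w_2,w_3,e_1,r_1$,
\[
 N=\begin{bmatrix}
 1&-G_{12}&-G_{13}&H_{11}&0\\
 -z^{-1}&1&0&0&0\\
 0&0&1&0&1
 \end{bmatrix},
\]
and $\F_1$ consists of the first and last columns. Their span contains the
third column exactly when $G_{13}=0$. It never contains the second, since
that would require $G_{12}=z$. Hence at the models \eqref{eq:family} with
$|c|<1$, module $G_{13}$ is identifiable and module $G_{12}$ is not.
\hfill$\Box$
\end{example}

\section{Path-based identifiability conditions}\label{sec:paths}
For completeness we derive the known graph version of \eqref{eq:rank}
\cite{source,SCV22}. Nothing in this section is needed for
Theorem~\ref{thm:main}.

Draw an edge from a signal to a node whenever the corresponding entry of
$[\,G\ \ U\,]$ is not fixed to zero. For a set $\Y$ of nodes, let $b(\Y)$
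be the largest number of vertex-disjoint paths from $\U_j$ to $\Y$.

Paths cannot detect cancellations between fixed entries. For instance, let
$w_1=r_1+r_2$ and $w_2=r_1+r_2$ be fixed relations, and let
$w_3=G_{31}w_1+G_{32}w_2$. Then $b(\Y_3)=2$, although $\check T_3$ always
has rank one. We therefore use the assumption of \cite{SCV22}, as recorded
in \cite[Assumption~5]{SCV23}.

\begin{assumption}[no cancellation]\label{as:fixed}
A square submatrix of $N$ that consists of fixed entries is nonsingular
whenever the expansion of its determinant has a nonzero term. \hfill$\Box$
\end{assumption}

\begin{proposition}\label{prop:paths}
Let $\M$ satisfy Assumptions~\ref{as:free} and~\ref{as:fixed}, and let
$G_{ji}$ be parameterized. There is a nonzero polynomial $P$ in the
parameterized entries, with coefficients in $\R(z)$, such that at every
model of $\M$ with $P\ne0$, module $G_{ji}$ is identifiable if and only if
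\begin{equation}\label{eq:paths}
 b(\Y_j)>b(\Y_j\setminus\{w_i\}).
\end{equation}
\hfill$\Box$
\end{proposition}

The proof is in Appendix~B. Inequality \eqref{eq:paths} says that some
largest family of disjoint paths to $\Y_j\setminus\{w_i\}$ can be extended
by a disjoint path to $w_i$, which is the form used in
\cite[Proposition~3]{source}.

The models with $P=0$ are negligible in the following sense. Start from any
$M\in\M$ and add $t_az^{-1}$ to each parameterized entry $a$, with $t_a$
real. For small $t$ the result is in $\M$, because $(I-G)^{-1}(I-G_t)$ and
$H^\dagger H_t$ are stable and uniformly close to $I$ on $|z|\ge1$, and so
have stable inverses. The substitution turns $P$ into a nonzero polynomial
in $t$. Evaluating its coefficients at a real $z$ where they are finite and
not all zero shows that it vanishes only on a Lebesgue null set of $t$.

\begin{example}[Example~\ref{ex:two} continued]
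Here $\U_1=\{r_1\}$, and the path $r_1\to w_3\to w_1\to w_2$ gives
\[ b(\{w_2,w_3\})=b(\{w_2\})=b(\{w_3\})=1. \]
Neither module satisfies \eqref{eq:paths}. This agrees with
Example~\ref{ex:two}, where $G_{13}$ is identifiable only on the
exceptional set $G_{13}=0$. \hfill$\Box$
\end{example}

\section{Discussion on earlier proofs}\label{sec:disc}
The proof in \cite{source} permutes and partitions the equations of row
$j$, eliminates the parameterized part of $U$, and isolates the known
terms. For sufficiency it constructs a right null vector and completes it
to an invertible matrix. For necessity it merges the unknowns of two
dependent rows, without checking that the resulting alternatives lie in
$\M$. Appendix~A replaces these steps by the identity \eqref{eq:N} and one
row operation, and includes that check.

The closest short arguments concern networks in which all nodes are excited
and only some are measured. Subtracting the equations of two models, as in
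our sufficiency step, is the method of \cite[Lemma~5.1]{HGB19}. Scaling a
null vector by a constant and a delay, to obtain a rank-one change with
zero feedthrough, appears in \cite[Lemma~5]{vWTC18}. Neither lemma involves
a parameterized noise filter or establishes stability of the second model.
In the fully measured case, the necessity of the generic conditions in
\cite{SCV22} is obtained under an openness assumption on the model set; we
rely here on the account in \cite[Lemma~1]{SCV23}.

A direct extension of \cite{vWTC18} to Theorem~\ref{thm:main} would perturb
$G$, solve for the compensating change in $U$, and apply a robustness
argument to $(I-G)^{-1}$ and another to the left inverse of $H$. Expressing
the perturbation in the rows of $N$ removes these steps. The matrices
$I-G$, $H$ and $R$ are then multiplied by the same factor, and the new
inverses can be written down.

The method of Appendix~B is not new. It is the determinant expansion of
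\cite{Woude91}, which rests on the correspondence between matchings and
disjoint paths \cite{IP73}. Recent versions are found in
\cite{Weaver26,HMA26}.

\section{Conclusions}
For fully measured networks with freely parameterized unknown entries, the
rank condition for a single module follows from reading one row space in
two bases. When the condition fails, one stably invertible row operation
gives an indistinguishable model in the model set. If the fixed entries
cause no cancellations, the same coefficient matrix yields the generic
path-based test.

\appendix
\subsection{Proof of Theorem~\ref{thm:main}}
Fix $M\in\M$. By \eqref{eq:N}, the matrices $N$ and $[\,I\ \ T\,]$ have the
same row space. Call a vector $\nu$ in this space a \emph{witness} if it
vanishes on $\F_j$ and $\nu_i\ne0$.

The vector $[\,x\ \ xT\,]$ is a witness exactly when $x$ is supported on
$\Y_j$, $xT$ vanishes on $\U_j$, and $x_i\neq0$. Such an $x$ is a linear
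dependence among the rows of $\check T_j$ that involves the row of $w_i$.
So a witness exists if and only if \eqref{eq:rank} fails.

\medskip\noindent\textbf{Sufficiency:}
If $M'\in\M$ has $T'=T$ and $G'_{ji}\ne G_{ji}$, then row $j$ of
$N'-N=(G-G')[\,I\ \ T\,]$ is a witness.

\medskip\noindent\textbf{Necessity:}
Let $\nu=yN$ be a witness. Its nonzero multiples are witnesses too. After
multiplying by a common denominator of $y$, a high power of $z^{-1}$ and a
small constant, we may assume that the entries of $y$ are polynomials in
$z^{-1}$ without constant term, and that
\begin{equation}\label{eq:small}
 |y_j(z)|<1\qquad\text{for }|z|\ge1 .
\end{equation}
With $\delta_j$ the $j$th unit column vector, the matrices
\[
 E=I+\delta_jy,\qquad E^{-1}=I-\frac{\delta_jy}{1+y_j}
\]
are then stable, and $E(\infty)=I$. Define $M'$ by $\Lambda'=\Lambda$ and
\begin{equation}\label{eq:op}
 [\,I-G'\ \ \ H'\ \ \ R'\,]=EN=N+\delta_j\nu .
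\end{equation}
The sum in \eqref{eq:op} shows that $G'_{ji}\ne G_{ji}$ and that all fixed
entries, including the zero diagonal of $G$, are unchanged. The product
shows that
\begin{itemize}
\item $I-G'$ and $H'$ are stable, and $R'$ is proper;
\item $I-G'$ has the stable inverse $(I-G)^{-1}E^{-1}$, and $H'$ has the
stable left inverse $H^\dagger E^{-1}$;
\item the feedthrough is unchanged, so monicity and well-posedness are
preserved.
\end{itemize}
Thus $M'\in\M$ by Assumption~\ref{as:free}. Since
$T'=(I-G)^{-1}E^{-1}EU=T$, the module is not identifiable at $M$.

\medskip\noindent\textbf{Part 2:}
Apply part 1 to every $M\in\M$. \hfill$\Box$

\subsection{Proofs of Corollary~\ref{cor:cols} and
Proposition~\ref{prop:paths}}
\noindent\textbf{Corollary~\ref{cor:cols}:}
A witness exists exactly when some $y$ annihilates the columns $\F_j$ of
$N$ but not column $i$. This happens exactly when column $i$ is outside
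their span. \hfill$\Box$

\medskip\noindent\textbf{Proposition~\ref{prop:paths}:}
Regard the parameterized entries of $N$ as independent indeterminates.

We first show, by induction on the size, that a square submatrix $S$ of $N$
has $\det S\ne0$ as soon as one term of $\det S$ is nonzero. Permute the
columns to put this term on the diagonal, and consider the directed graph
of the nonzero entries of $S$. If it is not strongly connected, then $S$ is
block triangular after a simultaneous permutation of rows and columns, and
induction applies to the diagonal blocks. If it is strongly connected, then
every nonzero entry lies on a cycle. Completing this cycle by diagonal
entries shows that the entry occurs in a nonzero term. Now either all
entries of $S$ are fixed and Assumption~\ref{as:fixed} applies, or $S$
contains an indeterminate. The coefficient of that indeterminate in
$\det S$ is its cofactor, which has a nonzero term and so is nonzero by
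induction (an empty determinant is $1$).

Next take $A\subseteq\Y_j$ and $B\subseteq\U_j$ of equal size $m$. Let
$D_{A,B}$ be the $L\times L$ minor of $N$ whose columns are $B$ and the
nodes outside $A$. By \eqref{eq:N}, at every model
\begin{equation}\label{eq:minor}
 D_{A,B}=\pm\det(I-G)\,\det T_{A,B},
\end{equation}
where $T_{A,B}$ is the submatrix of $T$ with rows $A$ and columns $B$.

A nonzero term of $D_{A,B}$ is a bijection $\sigma$ from its columns to the
nodes such that, for each column $a$, either $\sigma(a)=a$ or
$a\to\sigma(a)$ is an edge. Start at each element of $B$ and apply $\sigma$
as long as possible. Since $\sigma$ is injective and $B$ lies outside its
range, this gives $m$ disjoint paths, which end in $A$. Conversely, $m$
disjoint paths from $B$ to $A$ define such a $\sigma$: send each
nonterminal vertex of a path to its successor, and each node off the paths
to itself. Hence $D_{A,B}$ is a nonzero polynomial exactly when these paths
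exist.

Let $P$ be the product of the nonzero polynomials $D_{A,B}$. At every model
with $P\neq0$, equation \eqref{eq:minor} gives
\[
 \rank\check T_j=b(\Y_j),\qquad
 \rank\check T_{j,-i}=b(\Y_j\setminus\{w_i\}),
\]
and Theorem~\ref{thm:main} completes the proof. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{VdH13}
P.~M.~J. Van den Hof, A.~G. Dankers, P.~S.~C. Heuberger, and X.~Bombois,
``Identification of dynamic models in complex networks with prediction
error methods: basic methods for consistent module estimates,''
\emph{Automatica}, vol.~49, no.~10, pp.~2994--3006, 2013.

\bibitem{GW08}
J.~Gon\c{c}alves and S.~Warnick, ``Necessary and sufficient conditions for
dynamical structure reconstruction of LTI networks,'' \emph{IEEE Trans.
Automatic Control}, vol.~53, no.~7, pp.~1670--1674, 2008.

\bibitem{WVD18}
H.~H.~M. Weerts, P.~M.~J. Van den Hof, and A.~G. Dankers, ``Identifiability
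of linear dynamic networks,'' \emph{Automatica}, vol.~89, pp.~247--258,
2018.

\bibitem{BGHP17}
A.~S. Bazanella, M.~Gevers, J.~M. Hendrickx, and A.~Parraga,
``Identifiability of dynamical networks: which nodes need be measured?'' in
\emph{Proc. 56th IEEE Conf. Decision and Control}, 2017, pp.~5870--5875.

\bibitem{source}
H.~Weerts, P.~M.~J. Van den Hof, and A.~Dankers, ``Single module
identifiability in linear dynamic networks,'' arXiv:1803.02586, March 2018.

\bibitem{HGB19}
J.~M. Hendrickx, M.~Gevers, and A.~S. Bazanella, ``Identifiability of
dynamical networks with partial node measurements,'' arXiv:1803.05885,
2018.

\bibitem{vWTC18}
H.~J. van Waarde, P.~Tesi, and M.~K. Camlibel, ``Topological conditions for
identifiability of dynamical networks with partial node measurements,''
arXiv:1804.10799, 2018.

\bibitem{KRL50}
T.~C. Koopmans, H.~Rubin, and R.~B. Leipnik, ``Measuring the equation
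systems of dynamic economics,'' in \emph{Statistical Inference in Dynamic
Economic Models}. New York: Wiley, 1950.

\bibitem{Fisher66}
F.~M. Fisher, \emph{The Identification Problem in Econometrics}. New York:
McGraw-Hill, 1966.

\bibitem{WLEV20}
H.~H.~M. Weerts, J.~Linder, M.~Enqvist, and P.~M.~J. Van den Hof,
``Abstractions of linear dynamic networks for input selection in local
module identification,'' arXiv:1901.00348, 2019.

\bibitem{SCV22}
S.~Shi, X.~Cheng, and P.~M.~J. Van den Hof, ``Generic identifiability of
subnetworks in a linear dynamic network: the full measurement case,''
\emph{Automatica}, 2022; arXiv:2008.01495.

\bibitem{SCV23}
S.~Shi, X.~Cheng, and P.~M.~J. Van den Hof, ``Single module identifiability
in linear dynamic networks with partial excitation and measurement,''
arXiv:2012.11414, 2020.

\bibitem{Woude91}
J.~W. van der Woude, ``A graph-theoretic characterization for the rank of
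the transfer matrix of a structured system,'' \emph{Mathematics of Control,
Signals, and Systems}, vol.~4, pp.~33--40, 1991.

\bibitem{IP73}
A.~W. Ingleton and M.~J. Piff, ``Gammoids and transversal matroids,''
\emph{J. Combinatorial Theory, Series B}, vol.~15, pp.~51--68, 1973.

\bibitem{Weaver26}
N.~Weaver, ``Linear and matrix generalizations of some combinatorial
min-max theorems,'' arXiv:2605.30048, 2026.

\bibitem{HMA26}
A.~Hansson, J.~V. Galv\~ao da Mata, and M.~S. Andersen, ``Informativity and
identifiability for identification of networks of dynamical systems,''
arXiv:2602.20107, 2026.

\end{thebibliography}
\end{document}
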